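\documentclass[10pt]{amsart}
\usepackage{amssymb,amsmath,enumerate}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{defi}[theo]{Definition}
\newtheorem{assum}[theo]{Assumption}
\theoremstyle{definition}
\newtheorem{exa}[theo]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathcal T}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Feedback loops and stability]{Feedback loops and the stability of multiplicatively interacting point processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cardanobile and Rotter conjectured that the asymptotic firing rates of a network of multiplicatively interacting point processes are the locally attractive fixed points of its rate equation. We study this conjecture at arbitrary coupling strength, under a condition that excludes runaway excitation. We prove it for almost all input weights whenever each strongly connected component of the network is symmetrizable, diagonally stable, or free of negative feedback loops. If only the first two types occur, it suffices that the fixed points are nondegenerate. Conversely, every negative feedback loop through three or more neurons carries weights for which the conjecture fails on an open set of inputs. In particular, a purely inhibitory wiring diagram satisfies the conjecture for all couplings and almost all inputs if and only if it has no directed cycle of odd length.
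\end{abstract}

\maketitle

\section{Introduction}

Networks of spiking neurons are usually analysed through deterministic equations for their firing rates, and it is a basic problem to know when such an equation can be trusted. For the linear processes of Hawkes~\cite{Haw} the equation for the mean rates is exact, but there is no inhibition. Cardanobile and Rotter~\cite{CR} included inhibition by letting each spike of neuron $a'$ multiply the instantaneous rate $\lambda_a$ of neuron $a$ by a positive weight $w_{aa'}$. Neglecting covariances, they arrived at the Lotka--Volterra system
\begin{equation*}
\frac{dy_a}{dt}=y_a\sum_{a'}y_{a'}\log w_{aa'} .
\end{equation*}
Simulations led them to two conjectures. The first says that the network settles on a locally attractive fixed point of this system, chosen at random if there are several, so that stochastic stability and local attractiveness are equivalent \cite[Sections~4 and~5.1]{CR}. The second says that $\E\lambda_a(t)$ converges to the fixed point \cite[Section~2.3]{CR}. The stability theory of nonlinear Hawkes processes~\cite{BM} does not apply, since the transfer function is exponential and the effect of a spike never decays.

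Here we show that the answer depends on the feedback structure of the network. Throughout, we assume that no group of neurons excites itself enough to overcome its own inhibition. The deterministic theory knows three classical reasons for convergence to a fixed point: symmetric couplings~\cite{CG}, diagonal stability~\cite{Goh}, and the absence of negative feedback loops~\cite{Hir,AHS}. We prove that, for almost all input weights, each of them implies the first conjecture, and that components of the three kinds may be connected in any feedforward arrangement. The second conjecture then holds conditionally on the selected fixed point. No limit of weak coupling or large size is taken.

On a negative loop of length at least three, either direction of the conjectured equivalence can fail. There are networks whose firing rates converge to an unstable fixed point. There are others which have an attractive fixed point, but whose firing rates almost surely have no limit. For inhibitory networks, the two results together give an exact criterion in terms of the wiring diagram.

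A single neuron of this type is a variant of the self-correcting process~\cite{IW}, and a two-node version appears in seismology~\cite{BB}. Localisation in log-linear growth models with symmetric positive couplings is proved in~\cite{MS}. The closest earlier work concerns a different model, the inhibitory hourglass network~\cite{Cot,FRST}. For it, Karpelevich, Malyshev and Rybko~\cite{KMR} related stability under symmetric couplings to definiteness of the coupling matrix. Our treatment of symmetric components is a counterpart of theirs. For the related signed ReLU Hawkes processes stationarity is undecidable~\cite{BK}, which is one reason to look for structural conditions.

Our description of the process does not use the flow of the rate equation. On large scales the logarithms of the rates solve a linear Skorokhod problem, which has the same relevant fixed points but different dynamics. This makes the fluid methods of queueing theory~\cite{Dai,DW} available. The problem is not smooth and its solutions need not be unique, so the usual theorems on avoidance of unstable sets~\cite{Pem,BF} cannot be used. For networks without negative loops we compare different inputs under the same noise, and slide one trajectory along the other by rescaling time. The argument combines Hirsch's separation of ordered limit sets~\cite{Hir}, the sliding method~\cite{BN} and the correspondence principle~\cite{Ech}.

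Section~\ref{sec:def} contains the model and the results. Section~\ref{sec:large} describes the large-scale behaviour of an arbitrary network. In Section~\ref{sec:stab} we treat the three kinds of components and the negative loops, and Section~\ref{sec:disc} discusses what remains open. The estimates behind Section~\ref{sec:large} are derived in the appendices.

\section{Definition of the process and main results}\label{sec:def}

Inequalities between vectors are meant componentwise. We write $|v|$ for the maximum norm and $\max v$ for the largest component of $v$. The letters $c,C$ denote positive constants that may change from line to line.

\subsection{The network and its rate equation}

A finite non-empty population $P$ of input neurons emits independent Poisson processes $M_p$ with rates $i_p>0$. The recurrent population is $R=\{1,\dots,n\}$. Neuron $a\in R$ has spike count $N_a$ and instantaneous rate $\lambda_a=e^{V_a}$, where
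\begin{equation}\label{eq:V}
V(t)=V(0)+LN(t)+BM(t).
\end{equation}
The matrix $L=(\ell_{aa'})$ contains the logarithms of the recurrent weights and $B$ those of the input weights. The initial state $V(0)=v\in\R^n$ is arbitrary and deterministic; we write $\Prob_v$ when it matters.

We construct the process from independent unit Poisson random measures $\Pi_a$ on $(0,\infty)^2$. Neuron $a$ fires at time $t$ if $\Pi_a$ has a point $(t,u)$ with $u\le\lambda_a(t-)$. The \emph{subnetwork} on $S\subset R$ is the process defined by the principal submatrix $L_{SS}$ and the rows $B_S$. The following is assumed throughout.

\begin{assum}\label{ass}
For every $x\ge0$, $x\neq0$, there is a neuron $a$ with $x_a>0$ and $(Lx)_a<0$.
\end{assum}

The assumption passes to subnetworks and implies $\ell_{aa}<0$. It holds if $L$ is negative definite, as in \cite[Section~4.1]{CR}. It also holds for every inhibitory network with self-inhibition, however strong the couplings are.

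With the mean drive $b=Bi$, the rate equation reads
\begin{equation}\label{eq:rate}
\frac{dy_a}{dt}=y_a\,(b+Ly)_a,\qquad a\in R .
\end{equation}
By a fixed point we always mean one with $y\ge0$. If $S$ is its support, the eigenvalues of the Jacobian are those of $\diag(y_S)L_{SS}$ together with the numbers $(b+Ly)_a$, $a\notin S$.

\begin{defi}
A fixed point $y$ is saturated if $b+Ly\le0$. It is attractive if all eigenvalues of the Jacobian have negative real part. The network is nondegenerate if the Jacobian is invertible at every fixed point.
\end{defi}

A nondegenerate network has at most one fixed point for each support. Degeneracy requires that $b_S$ lies in the range of a singular $L_{SS}$, or that $b_a=L_{aS}L_{SS}^{-1}b_S$ for some $a\notin S$. For given $L$ it therefore occurs only for $b$ in a finite union of hyperplanes.

\subsection{Modules and loops}

There is a \emph{link} from $a'$ to $a\ne a'$ if $\ell_{aa'}\ne0$. It is inhibitory if $\ell_{aa'}<0$. A \emph{loop} is a directed cycle of links through distinct neurons, and it is \emph{negative} if it has an odd number of inhibitory links. Self-inhibition does not count as a loop. A \emph{module} is a strongly connected component of the graph of links.

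\begin{defi}
A square matrix $J$, or a module with coupling matrix $J$, is called
\begin{itemize}
\item reciprocal if $DJ$ is symmetric for some positive diagonal matrix $D$;
\item dissipative if $DJ+J^\top D$ is negative definite for some positive diagonal matrix $D$;
\item coherent if it has no negative loop.
\end{itemize}
\end{defi}

\begin{theo}\label{th:main}
Let $L$ satisfy Assumption~\ref{ass}, and let every module be reciprocal, dissipative or coherent. Fix the input rates and the initial state. Then the following holds for Lebesgue-almost every $B$.
\begin{enumerate}[(i)]
\item Almost surely, $N(t)/t$ converges to an attractive fixed point $y^\infty$ of~\eqref{eq:rate}.
\item Every attractive fixed point is the limit with positive probability.
\item Almost surely, the neurons outside the support $S$ of $y^\infty$ fire finitely often, and
\begin{equation*}
N_S(t)=-L_{SS}^{-1}B_SM(t)+O(\log t).
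\end{equation*}
\item For every attractive fixed point $y$ we have $\E[\lambda(t)\mid y^\infty=y]\to y$. Hence $\E\lambda(t)\to\E y^\infty$.
\end{enumerate}
If every module is reciprocal or dissipative, then (i)--(iv) hold for every $B$ for which the network is nondegenerate.
\end{theo}

By (iii), the spiking noise of the recurrent neurons contributes only logarithmically to their counts once the fixed point has been selected.

\begin{exa}
A module of one or two neurons is always reciprocal or dissipative. The last sentence of the theorem therefore covers all nondegenerate two-neuron circuits satisfying Assumption~\ref{ass}. It also covers nondegenerate layered networks with symmetric lateral inhibition and arbitrary feedforward weights.

The winner-takes-all circuit simulated in~\cite{CR} has self-inhibition $-0.1$, cross-inhibition $-0.22$ and $b=(1.8,1.8)$. Almost surely one neuron falls silent for ever, and the other fires at rate $18$. For equal initial rates, symmetry gives $\E\lambda(t)\to(9,9)$. This is not a fixed point, so the conditioning in (iv) is needed.
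\end{exa}

\begin{theo}\label{th:loop}
Prescribe the signs of a negative loop through $n\ge3$ neurons. There are a matrix $L$ with exactly these links, satisfying Assumption~\ref{ass}, and a non-empty open set of drives $b$, for which~\eqref{eq:rate} has a fixed point $y>0$ with the following property for every initial state.
\begin{enumerate}[(a)]
\item If the loop has one inhibitory link, the Jacobian at $y$ has an eigenvalue with positive real part. Nevertheless $N(t)/t\to y$ almost surely, and $\E\lambda(t)\to y$.
\item If the loop has three or more inhibitory links, $y$ is attractive. Nevertheless $N(t)/t$ almost surely has no limit.
\end{enumerate}
\end{theo}

A \emph{wiring diagram} is a directed graph with signed links. It \emph{admits} $L$ if $L$ satisfies Assumption~\ref{ass} and every link of $L$ occurs in the diagram with the same sign. Call the diagram \emph{predictive} if, for every admitted $L$, all input rates, every initial state and almost every $B$,
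\begin{equation*}
\Prob\big(N(t)/t\to y\big)>0\quad\Longleftrightarrow\quad y\text{ is an attractive fixed point.}
\end{equation*}

\begin{cor}\label{cor}
A wiring diagram in which no two neurons are linked to each other with opposite signs is predictive if and only if it has no negative loop. In particular, an inhibitory diagram is predictive if and only if it has no directed cycle of odd length.
\end{cor}

\begin{proof}
Without negative loops all modules are coherent, and Theorem~\ref{th:main} applies. Otherwise there is a negative loop of length at least three. Give it the weights of Theorem~\ref{th:loop}, set all other links to zero, and give the remaining neurons self-inhibition and negative drive. The equivalence then fails on a non-empty open set of matrices $B$.
\end{proof}

\section{Large-scale behaviour of the process}\label{sec:large}

In this section only Assumption~\ref{ass} is imposed on $L$.

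\subsection{Bounds on the rates}

For non-empty $S\subset R$, no non-zero $x\ge0$ satisfies $L_{SS}x\ge0$. By the minimax theorem and a small perturbation, there are probability vectors $p^S$ with support exactly $S$, and $c_0>0$, such that
\begin{equation}\label{eq:pS}
p^S\cdot Le_a\le-c_0\qquad\text{for all }a\in S.
\end{equation}
In Appendix~\ref{app:rates} these vectors are assembled into a Lyapunov function, with the following result.

\begin{prop}\label{prop:rates}
The process does not explode. For all $m\ge1$, $t,h\ge0$ and $x\in\R$,
\begin{align}
\E_v\,e^{m\max V(t)}&\le C_m\big(1+e^{m\max v-t}\big),\label{eq:mom}\\
\Prob_v\Big(\sup_{t\le h}\max V(t)\ge x\Big)&\le C\big(e^{\max v}+h\big)e^{-x}.\label{eq:max}
\end{align}
\end{prop}

\subsection{Fluid paths}

\begin{defi}
A fluid path is a pair $(Y,U)$ of Lipschitz functions, with $Y(0)=0$ and $Y$ nondecreasing, such that
\begin{equation*}
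U(t)=U(0)+bt+LY(t)\le0,\qquad \dot Y_a\,U_a=0\ \text{ a.e., for all }a.
\end{equation*}
\end{defi}

The derivative of a Lipschitz function vanishes almost everywhere on its zero set. Therefore
\begin{equation}\label{eq:compl}
\dot Y_a\,\dot U_a=0\quad\text{a.e.}
\end{equation}
Thus $(L\dot Y)_a=-b_a$ on the support $S$ of $\dot Y$, and pairing with $p^S$ gives $c_0\sum_a\dot Y_a\le|b|$. So all fluid paths share a Lipschitz constant $\Gamma$. The last condition in the definition says that $Y_a$ is constant on intervals where $U_a<0$, and this survives uniform limits. Hence the fluid paths on $[0,1]$ with $U(0)$ in a compact set form a compact family. The next statement is proved in Appendix~\ref{app:fluid}.

\begin{prop}\label{prop:fluid}
For all $\rho,\delta>0$ there are $\epsilon\in(0,1)$ and $C$ with the following property. If $h\ge1$, $|v|\le\rho h$ and $\max v\le\epsilon h$, then with $\Prob_v$-probability at least $1-Ce^{-\epsilon h}$ the path
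\begin{equation*}
t\mapsto h^{-1}\big(N(ht),V(ht)\big),\qquad 0\le t\le1,
\end{equation*}
is within uniform distance $\delta$ of a fluid path.
\end{prop}

Fix $v$ and apply the Borel--Cantelli lemma along integer $h$, for a sequence of values $\delta\to0$. Fluid paths are invariant under rescaling, so on an interval $[0,k]$ the scale $T$ can be treated by taking $h=\lceil kT\rceil$. Compactness and a diagonal argument yield the following.

\begin{prop}\label{prop:limit}
Almost surely, every sequence $T_j\to\infty$ has a subsequence along which $T_j^{-1}(N(T_j\,\cdot),V(T_j\,\cdot))$ converges locally uniformly on $[0,\infty)$ to a fluid path with $U(0)=0$.
\end{prop}

We call these the \emph{limit paths}. In particular $N(t)=O(t)$. If $N(t)/t\to y$, then $Y(t)=yt$ is a limit path, so $y$ is a saturated fixed point.

\subsection{A stability alternative}

\begin{defi}
A test function is a continuous function $\Psi:\R^n\to\R$, positively homogeneous of degree one, such that along every fluid path $\Psi(U)$ is strictly increasing on each interval on which $U\neq0$. It is confining if $\Psi(u)<0$ for all $u\le0$, $u\neq0$. It is expelling if $\Psi(u)>0$ for some $u\le0$.
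\end{defi}

\begin{prop}\label{prop:alt}
Let $L$ be invertible and $b=-Ly$ with $y>0$. For every initial state:
\begin{enumerate}[(a)]
\item if there is a confining test function, then $|V(t)|=O(\log t)$ almost surely;
\item if there is an expelling test function, then $\Prob(V(t)/t\to0)=0$.
\end{enumerate}
\end{prop}

The proof is in Appendix~\ref{app:alt}. We extend the statement to fixed points with silent neurons.

\begin{prop}\label{prop:silent}
Let $y$ be a saturated fixed point with invertible Jacobian and support $S$, and put $E_y=\{N(t)/t\to y\}$.
\begin{enumerate}[(a)]
\item If $S$ is empty, or the subnetwork on $S$ has a confining test function, then $\Prob(E_y)>0$, and Theorem~\ref{th:main}(iii) holds almost surely on $E_y$.
\item If the subnetwork on $S$ has an expelling test function, then $\Prob(E_y)=0$.
\end{enumerate}
\end{prop}

\begin{proof}
On $E_y$ we have $V_S(t)/t\to0$, and $V_a(t)/t\to(b+Ly)_a<0$ for $a\notin S$. Since $\Pi_a$ has finitely many points below a curve $e^{-ct}$, these neurons fire finitely often. From some integer time $m$ on, $V_S$ therefore coincides with the subnetwork started at time $m$ from $V_S(m)$ and driven by the same noise. Proposition~\ref{prop:alt} applies to each of these countably many processes. This gives (b). In case (a) it gives $|V_S(t)|=O(\log t)$ on $E_y$, and (iii) follows by solving~\eqref{eq:V} for $N_S$.

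To see that $\Prob(E_y)>0$ in case (a), run the subnetwork from time $0$. Its firing rates converge to $y_S$. The rates $\tilde\lambda_a$ which its spikes and the input induce in the neurons $a\notin S$ decay exponentially. With conditional probability $\exp(-\sum_{a\notin S}\int_0^\infty\tilde\lambda_a\,dt)>0$, none of these $\Pi_a$ has a point below $\tilde\lambda_a$. In that case the full network follows the subnetwork for ever.
\end{proof}

\section{Network stability}\label{sec:stab}

\subsection{General properties of the fixed points}

In a coherent module every closed directed walk has positive sign, since it decomposes into loops. Let $\sigma_a$ be the common sign of the walks from a fixed neuron to $a$. Then
\begin{equation}\label{eq:sigma}
\sigma_a\sigma_{a'}\ell_{aa'}\ge0\qquad\text{for all }a\neq a'\text{ in the module.}
\end{equation}
We use a standard fact on M-matrices \cite[Chapter~6, Theorem~2.3]{BP}.
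\begin{itemize}
\item[(M)] For a matrix $J$ with nonnegative off-diagonal entries the following are equivalent: all eigenvalues have negative real part; $Jx<0$ for some $x\ge0$; $J$ is dissipative.
\end{itemize}
Dissipativity is preserved by taking principal submatrices, by scaling rows with positive numbers, and by conjugating with $\diag(\sigma)$. A block lower triangular matrix with dissipative diagonal blocks is dissipative: give the $j$th block of $D$ the factor $\eta^j$, with $\eta$ small.

\begin{prop}\label{prop:attr}
In a nondegenerate network with modules as in Theorem~\ref{th:main}, a fixed point $y$ with support $S$ is attractive if and only if it is saturated and $L_{SS}$ is dissipative.
\end{prop}

\begin{proof}
If $L_{SS}$ is dissipative, so is $\diag(y_S)L_{SS}$, and its eigenvalues have negative real part. This proves sufficiency. Conversely, let $y$ be attractive. Then it is saturated. Let $J$ be the block of $L_{SS}$ belonging to one module, and $z$ the corresponding part of $y$. If the module is reciprocal, $\diag(z)J$ is similar to a symmetric matrix congruent to $DJ$, so $DJ$ is negative definite. If it is coherent, we use~\eqref{eq:sigma} and (M). Thus all diagonal blocks are dissipative, and so is $L_{SS}$.
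\end{proof}

The main step is to establish the following property.
\begin{itemize}
\item[(H)] Almost surely $N(t)/t$ converges, and $L_{SS}$ is dissipative for the support $S$ of the limit.
\end{itemize}
We order the modules so that links between them point forward, and add them one at a time. Each initial segment is an autonomous network, and it inherits nondegeneracy. So in the next three subsections $R=R'\cup A$, where $A$ is the last module and the possibly empty network $R'$ satisfies (H) with random limit $y'$. Put
\begin{equation*}
J=L_{AA},\qquad \beta=b_A+L_{AR'}y'.
\end{equation*}
The $A$-components of a limit path form a fluid path for the matrix $J$ and the drive $\beta$, started at zero. We must show that $N_A(t)/t$ converges, and that $J$ is dissipative on the support of the limit.

\subsection{Dissipative modules}

A linear complementarity problem with a positive definite, not necessarily symmetric, matrix has a solution \cite[Theorem~3.1.6]{CPS}. Applied to $-DJ$, this gives $z\ge0$ with $\zeta:=\beta+Jz\le0$ and $z_a\zeta_a=0$ for all $a$. Along a fluid path of the module consider
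\begin{equation*}
H=-z^\top DU-\zeta^\top DY\ \ge0 .
\end{equation*}
By~\eqref{eq:compl},
\begin{equation}\label{eq:H}
\dot H=(\dot Y-z)^\top D(\dot U-\zeta)=(\dot Y-z)^\top DJ(\dot Y-z)\le-c\,|\dot Y-z|^2 .
\end{equation}
On a limit path $H(0)=0$, so $Y(t)=zt$. Hence $N_A(t)/t\to z$, and (H) follows.

The same computation applies to any network with dissipative $L$ and a fixed point $y>0$, with $z=y$ and $\zeta=0$. Where $U\neq0$, some $\dot Y_a$ vanishes, so $|\dot Y-y|\ge\min_a y_a$. We obtain
\begin{equation}\label{eq:conf}
\frac{d}{dt}\,y^\top DU\ge c\qquad\text{a.e. on }\{U\ne0\}.
\end{equation}
Thus $v\mapsto y^\top Dv$ is a confining test function.

\subsection{Reciprocal modules}

Here we assume that the network is nondegenerate.

\subsubsection*{Convergence}
We adapt the usual argument for a strict Lyapunov function~\cite{Ben}. The set $\mathcal E$ of saturated fixed points for $(J,\beta)$ is finite. Let $\Phi(z)=\frac12z^\top DJz+z^\top D\beta$. On a limit path put $z(t)=Y(t)/t$, so that $\beta+Jz=U/t\le0$. Since $U^\top D\dot Y=0$,
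\begin{equation*}
\frac{d}{dt}\Phi(z)=t^{-2}\,U^\top D(\dot Y-z)=-t^{-1}z^\top D(\beta+Jz)\ge0 .
\end{equation*}
The last expression is continuous and vanishes only if $z(t)\in\mathcal E$. So $\Phi(z(2))>\Phi(z(1))$ unless $z(1)\in\mathcal E$.

Put $f(T)=\Phi(N_A(T)/T)$. If $f$ does not converge, choose $\alpha\notin\Phi(\mathcal E)$ with $\liminf f<\alpha<\limsup f$. Suppose that $f(T)\ge\alpha>f(2T)$ for arbitrarily large $T$. A limit path would then have $\Phi(z(1))=\Phi(z(2))=\alpha$, hence $z(1)\in\mathcal E$, which is impossible. Therefore $f(2^kT_0)\ge\alpha$ for some $T_0$ and all $k$. As $\Phi(z)$ is nondecreasing on limit paths, $\liminf f\ge\alpha$, a contradiction.

So $f$ converges, and all limit points of $N_A(T)/T$ lie in $\mathcal E$. They form a connected set, because $N_A(T)/T$ is bounded and its jumps tend to zero. Hence there is only one.

\subsubsection*{Exclusion of saddles}
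Let $y$ be one of the finitely many possible limits, with support $S$. Suppose that $L$ is dissipative on $S_1=S\cap R'$ but not on $S_2=S\cap A$. By Proposition~\ref{prop:silent} it suffices to find an expelling test function for the subnetwork on $S$. We index its two blocks by $1$ and $2$, with diagonal matrices $D_1,D_2$. The block $L_{12}$ vanishes. Define
\begin{equation*}
x(v)=L_{22}^{-1}\big(v_2-L_{21}L_{11}^{-1}v_1\big),\qquad
Q(v)=\tfrac12\,x^\top D_2L_{22}\,x-\kappa\,\big(y_1^\top D_1v_1\big)^2,
\end{equation*}
where the terms with index $1$ are absent if $S_1$ is empty. Along a fluid path of the subnetwork, $\dot x=\dot Y_2-y_2$. By symmetry of $D_2L_{22}$, the first term of $Q$ has derivative
\begin{equation*}
\big(U_2-L_{21}L_{11}^{-1}U_1\big)^\top D_2(\dot Y_2-y_2)\ \ge\ c|U_2|-C|U_1| .
\end{equation*}
By~\eqref{eq:conf}, the second term, including its sign, has derivative at least $c\kappa|U_1|$. For large $\kappa$ we get $\dot Q\ge c|U|$. So $\Psi=\operatorname{sgn}(Q)\sqrt{|Q|}$ is a test function.

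It remains to find $u\le0$ with $Q(u)>0$. Put $G=D_2L_{22}$. At a maximiser $x$ of $x^\top Gx$ on the simplex we have $(Gx)_a=x^\top Gx$ on the support of $x$. This value is negative by Assumption~\ref{ass}. Hence $x^\top Gx\le-c|x|^2$ for $x\ge0$.

On the other hand, $G$ is symmetric, invertible and not negative definite, so $x_0^\top Gx_0>0$ for some $x_0$. By the previous bound, the form attains its maximum on $\{x\ge x_0\}$. A maximiser $x^*$ satisfies $Gx^*\le0$ and $x^{*\top}Gx^*>0$. The vector $u=(0,L_{22}x^*)$ is as required. This proves (H).

\subsection{Coherent modules}

We show that (H) holds for almost every $B_A$, the rows $B_{R'}$ being fixed. With $\sigma$ from~\eqref{eq:sigma}, write $x\preceq x'$ if $\sigma_ax_a\le\sigma_ax'_a$ for all $a\in A$.

\subsubsection*{Coupling}
Choose $p\in P$ and add $s\sigma$, $s\in\R$, to the $p$th column of $B_A$. The drive becomes $\beta^s=\beta+s\,i_p\sigma$. Construct all these networks from the same $M$ and $\Pi$, and let $N^s$ be the spike counts of the module $A$. The activity in $R'$ does not depend on $s$.

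For $s<s'$ we have $N^s(t)\preceq N^{s'}(t)$ at all times. Indeed, the order could only be lost at a spike of a neuron $a$ with $N^s_a=N^{s'}_a$. Just before such a spike, \eqref{eq:sigma} gives $\sigma_aV^s_a\le\sigma_aV^{s'}_a$. So a spike that would destroy the order occurs in both networks.

The construction is jointly measurable in the weights and the noise. By Fubini's theorem, for almost every realisation the limit $y'$ exists, and non-explosion and the conclusion of Proposition~\ref{prop:limit} hold for almost every $s$. Fix such a realisation and call these values of $s$ \emph{regular}.

For a locally bounded path $X$ define
\begin{equation*}
(\T^sX)_a(t)=\frac1{|\ell_{aa}|}\,\sup_{u\le t}\Big[\beta^s_au+\sum_{a'\in A\setminus\{a\}}\ell_{aa'}X_{a'}(u)\Big]^+ .
\end{equation*}
The one-dimensional reflection formula shows that fluid paths started at zero satisfy $Y=\T^sY$. The map $\T^s$ commutes with rescaling and is continuous for the uniform norm. For regular $s$ it follows that
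\begin{equation}\label{eq:approx}
N^s(t)=\T^sN^s(t)+o(t).
\end{equation}
By~\eqref{eq:sigma}, $\T^s$ preserves $\preceq$. Moreover, an increase of $s$ absorbs small linear errors. Given $s<s'$, choose $\delta>0$ with $\delta\sum_{a'}|\ell_{aa'}|\le(s'-s)i_p$ for all $a$. Then for every $d\ge0$,
\begin{equation}\label{eq:slack}
X(u)\preceq X'(u)+(\delta u+d)\sigma\ \text{ on }[0,t]
\quad\Longrightarrow\quad
\T^sX(t)\preceq\T^{s'}X'(t)+Cd\,\sigma ,
\end{equation}
where $C$ depends only on $L$.

\begin{prop}\label{prop:sep}
If $s<s'$ are regular, then for every $a\in A$
\begin{equation*}
\limsup_{t\to\infty}\sigma_aN^s_a(t)/t\ \le\ \liminf_{t\to\infty}\sigma_aN^{s'}_a(t)/t .
\end{equation*}
\end{prop}

\begin{proof}
Let $N^s(T_j)/T_j\to z$ for some $T_j\to\infty$. Along a subsequence the two rescaled processes converge to limit paths $Y\preceq Y'$, with $Y(1)=z$.

We first slide $Y$ along $Y'$. For $\kappa>0$ the path $Y^\kappa(t)=Y(\kappa t)/\kappa$ is fixed by $\T^s$, and
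\begin{equation*}
|Y^\kappa(t)-Y^{\kappa'}(t)|\le2\Gamma t\,|\log(\kappa'/\kappa)| .
\end{equation*}
Suppose that $Y^\kappa\preceq Y'$ and $|\log(\kappa'/\kappa)|\le\delta/2\Gamma$. Then~\eqref{eq:slack} with $d=0$ gives
\begin{equation*}
Y^{\kappa'}=\T^sY^{\kappa'}\preceq\T^{s'}Y'=Y'.
\end{equation*}
Starting from $\kappa=1$, we conclude that $Y^\kappa\preceq Y'$ for all $\kappa>0$.

Let $\bar z$ be the supremum of $\{Y(t)/t:t>0\}$ for the order $\preceq$, and let $Z(t)=\bar zt$. Then $Y\preceq Z\preceq Y'$. In particular $Y=\T^sY\preceq\T^sZ$. As $\T^sZ$ is linear in $t$, this implies $Z\preceq\T^sZ$.

We now show that $N^{s'}$ does not fall back below $Z$. Put
\begin{equation*}
\Delta(t)=\max_a\sigma_a\big(Z_a(t)-N^{s'}_a(t)\big),\qquad d_j=\sup_{u\le T_j}\Delta(u)\ge0.
\end{equation*}
Since $Z\preceq Y'$, we have $d_j=o(T_j)$. Suppose that $\Delta(u)\le\delta u$ on $[T_j,t]$. Then~\eqref{eq:slack} applies to $Z$ and $N^{s'}$ with $d=d_j$. Together with $Z\preceq\T^sZ$ and~\eqref{eq:approx}, it gives
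\begin{equation}\label{eq:boot}
\Delta(t)\le Cd_j+o(t),
\end{equation}
where the last term does not depend on $j$. Fix $j$ so large that $d_j$ and the right-hand side are at most $\delta t-2$ for all $t\ge T_j$. The function $\Delta$ is right-continuous with jumps of size at most one. Hence there is no first time after $T_j$ at which the bound $\Delta(u)\le\delta u$ is lost, and~\eqref{eq:boot} holds for all $t\ge T_j$. Consequently
\begin{equation*}
\liminf_{t\to\infty}\sigma_aN_a^{s'}(t)/t\ge\sigma_a\bar z_a\ge\sigma_az_a .
\end{equation*}
Since $z$ was an arbitrary limit point, the claim follows.
\end{proof}

\subsubsection*{Convergence and stability}
By Proposition~\ref{prop:sep}, the open intervals between the lower and the upper limit of $\sigma_aN^s_a(t)/t$ are disjoint for different regular $s$. Only countably many can be non-empty. So $N^s(t)/t$ has a limit $z(s)$ for all other regular $s$, and $z(s)$ is nondecreasing for $\preceq$.

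Suppose that $z(s)$ and $z(s')$, with $s<s'$, have the same support $S$. Both are fixed points for their respective drives, so
\begin{equation*}
J_{SS}\big(z_S(s')-z_S(s)\big)=-(s'-s)\,i_p\,\sigma_S .
\end{equation*}
After conjugation with $\diag(\sigma_S)$, this is the second condition in (M). Thus $J_{SS}$ is dissipative. In other words, each support on which $J$ is not dissipative occurs for at most one $s$.

For almost every realisation, the event in (H) therefore occurs for almost every $s$. By Fubini's theorem, (H) holds for almost every $s$. This is true on every line with the chosen direction, so (H) holds for almost every $B_A$.

\subsection{Spike counts and expected rates}\label{sec:exp}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By induction over the modules and Fubini's theorem, almost every $B$ gives a nondegenerate network satisfying (H). If all modules are reciprocal or dissipative, the induction uses nondegeneracy only. The limit is saturated, so Proposition~\ref{prop:attr} gives (i). By the same proposition and~\eqref{eq:conf}, Proposition~\ref{prop:silent}(a) applies to every attractive fixed point. This gives (ii) and (iii).

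To pass from time averages to a fixed time, we compare the process $X=(N,M)$ with a faster copy. For $\theta\ge1$, the process $X(\theta\,\cdot)$ is obtained by multiplying all rates by $\theta$. Let $K(t)$ be the total number of spikes up to time $t$. By~\eqref{eq:mom}, $\E K(t)\le Ct$. On $[0,t]$, the relative entropy of the original law with respect to the faster one is
\begin{equation*}
(\theta-1-\log\theta)\,\E K(t)\le C(\theta-1)^2t .
\end{equation*}
Take $\theta=1+u/t$. By Pinsker's inequality, the laws of $X(t)$ and $X(t+u)$ are within total variation distance $Cu/\sqrt t$.

Let $h=t^{1/3}$. Let $\chi_t(X)$ be the indicator that $N/t$ lies in a small ball around $y$ whose closure contains no other fixed point. With probability tending to one, $\chi_t(X(t+u))=1_{E_y}$ for all $u\in[0,h]$. The rates are functions of $X$ and are bounded in $L^2$ by~\eqref{eq:mom}. Applying the total variation bound to $\lambda\chi_t$ and averaging over $u$, we find
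\begin{equation}\label{eq:avg}
\E\big[1_{E_y}\lambda(t)\big]=\E\Big[1_{E_y}\,\frac1h\int_t^{t+h}\lambda(u)\,du\Big]+o(1).
\end{equation}
The integral differs from $N(t+h)-N(t)$ by a martingale increment of variance $O(h)$. By (iii) and the law of large numbers for $M$, we have $(N(t+h)-N(t))/h\to y^\infty$ in probability. The averages in~\eqref{eq:avg} are bounded in $L^2$, so the right-hand side tends to $y\,\Prob(E_y)$. This is (iv).
\end{proof}

\subsection{Negative feedback loops}

For three inhibitory neurons, the example below is a version of the cycle of May and Leonard~\cite{ML} and of the spiral of Bernard and El Kharroubi~\cite{BE}. One test function serves for all lengths and signs.

\begin{proof}[Proof of Theorem~\ref{th:loop}]
Take indices modulo $n$. Let $s_a$ be the sign of the link from $a-1$ to $a$, and let $I=\{a:s_a=-1\}$. Put
\begin{equation*}
\ell_{aa}=-1,\qquad\ell_{a,a-1}=s_ag,\qquad g=2n,\qquad b=-Ly,\qquad y\in(1,2)^n .
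\end{equation*}
Then $\det(-L)=1+g^n$, so these drives form an open set. Assumption~\ref{ass} holds: choose $a$ in the support of $x$ with $x_{a-1}=0$, or any $a\in I$ if $x>0$. A saturated fixed point solves $z_a=[b_a+s_agz_{a-1}]^+$. The composition of these maps around the loop is nonincreasing, so $y$ is the only one.

We claim that for $\kappa\ge2$ the function
\begin{equation*}
\Psi(v)=\sum_a(L^{-1}v)_a+\kappa\max_{a\in I}v_a
\end{equation*}
satisfies $\frac{d}{dt}\Psi(U)\ge2$ almost everywhere on $\{U\ne0\}$. Put $\xi=L^{-1}\dot U=\dot Y-y$, and call $a$ active if $\dot Y_a>0$. An inactive neuron has $\xi_a\in(-2,-1)$. An active one has $\xi_a=s_ag\,\xi_{a-1}$ by~\eqref{eq:compl}. Since $U\ne0$, some neuron is inactive. Going round the loop from there, every active neuron has $|\xi_a|>g$. As $\xi_a>-2$, this means $\xi_a>g$.

If some neuron is active, then $\sum_a\xi_a>g-2(n-1)=2$. An active neuron with an inactive predecessor must belong to $I$. So $\max_{a\in I}U_a=0$, and this term has derivative zero. If no neuron is active, then $\sum_a\xi_a>-2n$, while $\dot U_a=b_a>g$ for all $a\in I$. The claim follows in both cases.

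(a) Let $I=\{1\}$, so that $\Psi$ is linear. For $a\ne1$, the vector $x=-L^{-1}e_a$ has $x_a=1/(1+g^n)$. Its entries grow by the factor $g$ from index $a$ to index $n$. Then $x_1=-gx_n$, and $x_2,\dots,x_{a-1}$ are negative. Hence $\Psi(-e_a)<(2-g)x_n<0$. For large $\kappa$ also $\Psi(-e_1)<0$, so $\Psi$ is confining.

Proposition~\ref{prop:alt} gives $N(t)=-L^{-1}BM(t)+O(\log t)$. The argument of Section~\ref{sec:exp} then gives $\E\lambda(t)\to y$. But $L$ has an eigenvalue with real part $-1+g\cos(\pi/n)>0$. The Jacobian $\diag(y)L$ is therefore unstable for all $y$ near $(\frac32,\dots,\frac32)$.

(b) Let $|I|\ge3$ and $a\in I$. The vector $u=Le_{a-1}=-e_{a-1}-ge_a$ vanishes at some index in $I$. So $\Psi(u)=1$, and $\Psi$ is expelling.

Now replace $(L,b)$ by $(DL,Db)$, where $D=\diag(\eta,1,\dots,1)$. The saturated fixed point is unchanged and the fluid paths become $(Y,DU)$. Thus $\Psi\circ D^{-1}$ is an expelling test function. By Proposition~\ref{prop:alt}, $N(t)/t$ almost surely does not converge to $y$, and there is no other possible limit. The Jacobian has characteristic polynomial
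\begin{equation*}
\prod_a(\omega+D_{aa}y_a)+g^n\prod_aD_{aa}y_a .
\end{equation*}
As $\eta\to0$, one root tends to zero and the others to $-y_2,\dots,-y_n$, uniformly in $y$. For small $\eta$ the isolated root is real, and it is negative because all coefficients are positive. So $y$ is attractive.
\end{proof}

\section{Discussion and outlook}\label{sec:disc}

\subsection{Summary}

Under Assumption~\ref{ass}, every limit of the firing rates is a saturated fixed point of the rate equation. No decorrelation of the neurons is needed for this. Stability is a separate matter. Multiplying all couplings onto one neuron by a positive factor changes the Jacobian, but leaves the spike counts of the fluid paths unchanged. In the networks of Theorem~\ref{th:main}, attractiveness does not depend on such factors, and the conjecture of~\cite{CR} holds for almost all inputs. On a negative loop of length at least three it can depend on them, and the conjecture fails.

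\subsection{Exceptional inputs}

For coherent modules we have not identified the null set of exceptional input weights, and it may depend on the initial state. We expect that nondegeneracy is sufficient there too. The probabilities of the individual attractive fixed points, which measure the performance of a winner-takes-all circuit, are not determined by our arguments.

\subsection{Other circuits}

The classification of wiring diagrams is incomplete when negative loops of length two are allowed. A diagram with a longer negative loop is never predictive. The remaining cases have a module containing both a negative loop of length two and a positive loop. Assumption~\ref{ass} also excludes networks in which a runaway excitatory population is held in check by inhibitory neurons. Their analysis would have to follow the process through episodes of very high rates.

\appendix

\section{Derivation of the bounds on the rates}\label{app:rates}

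Let $\Lambda$ be the largest modulus of an entry of $L$ or $B$. We need a substitute for $\max v$ that decreases whenever a neuron close to the maximum fires.

\begin{lemma}\label{lem:psi}
There is $C_0$ such that for every $K\ge1$ there is a function $\psi_K$, $1$-Lipschitz for the maximum norm, with $\max v\le\psi_K(v)\le\max v+C_0K$ and
\begin{equation*}
\psi_K(v+Le_a)\le\psi_K(v)-c_0\qquad\text{whenever }v_a\ge\max v-K .
\end{equation*}
\end{lemma}

\begin{proof}
Let $\mu$ be the smallest positive entry of the vectors $p^S$. Define $\kappa_1=0$ and
\begin{equation*}
\kappa_{j+1}=(\kappa_j+2\Lambda)(1+1/\mu)+2K,\qquad f_S(v)=p^S\cdot v+\kappa_{|S|},\qquad\psi_K=\max_{S\neq\emptyset}f_S .
\end{equation*}
The bounds and the Lipschitz property are clear. Let $S$ attain the maximum at $v+Le_a$. Then $f_S(v)\ge\psi_K(v)-2\Lambda\ge\max v-2\Lambda$. Hence all components of $v$ in $S$ are at least $\max v-(\kappa_{|S|}+2\Lambda)/\mu$. If $a\notin S$, the choice of $\kappa_{|S|+1}$ gives
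\begin{equation*}
f_{S\cup\{a\}}(v)>\max v+\kappa_{|S|}+2\Lambda\ge f_S(v)+2\Lambda\ge\psi_K(v),
\end{equation*}
which is impossible. So $a\in S$, and~\eqref{eq:pS} proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rates}]
Let $F=e^{m\psi_K}$ and let $\mathcal G$ be the generator of $V$. Separating the neurons within $K$ of the maximum from the others, we get
\begin{equation*}
\mathcal GF(v)\le F(v)\Big[e^{\max v}\big(e^{-mc_0}-1+ne^{m\Lambda-K}\big)+e^{m\Lambda}\sum_pi_p\Big].
\end{equation*}
Fix $K$ so that the inner bracket is negative. Since $F$ is comparable to $e^{m\max v}$, it follows that $\mathcal GF\le C-F$.

Stop the process at its $k$th spike, so that it has finitely many states. Then $F(V(t))+C(h-t)$ is a nonnegative supermartingale on $[0,h]$ up to that time. For $m=1$ the maximal inequality gives~\eqref{eq:max} for the stopped process, uniformly in $k$. So the rates stay bounded on bounded time intervals, there is no explosion, and~\eqref{eq:max} holds. Similarly $e^t(F(V(t))-C)$ is a supermartingale up to the $k$th spike. Fatou's lemma gives $\E_vF(V(t))\le e^{-t}F(v)+C$, which implies~\eqref{eq:mom}.
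\end{proof}

\section{Derivation of the fluid approximation}\label{app:fluid}

\begin{proof}[Proof of Proposition~\ref{prop:fluid}]
Call a trajectory \emph{$\eta$-typical} on $[0,h]$ if, throughout this interval,
\begin{enumerate}
\item $\max V(t)\le\eta h$;
\item no neuron $a$ fires while $V_a(t-)<-\eta h$;
\item $|M(t)-it|\le\eta h$.
\end{enumerate}
Let $\max v\le\eta h/2$. Each condition fails with probability at most $C_\eta e^{-c_\eta h}$. For the first this is~\eqref{eq:max}. For the second, the expected number of such spikes is at most $nhe^{-\eta h}$. For the third it is the exponential maximal inequality for Poisson processes.

It remains to show that, for small $\eta$ and large $h$, every $\eta$-typical trajectory with $|v|\le\rho h$ is within $\delta$ of a fluid path after rescaling. Bounded $h$ are covered by enlarging $C$.

Take $K=2\eta h+1$. On a typical trajectory each recurrent spike lowers $\psi_K(V)$ by at least $c_0$, and each input spike raises it by at most $\Lambda$. Just before a recurrent spike $\psi_K\le\eta h+C_0K$, and just after it $\psi_K\ge-\eta h-\Lambda$. Comparing the first and the last recurrent spike in $(t,t']$ gives
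\begin{equation*}
|N(t')-N(t)|\le C(t'-t)+C(\eta h+1),
\end{equation*}
with $C$ independent of $\eta$ and $h$. This is a form of the oscillation inequality of~\cite{BE,Wil}.

Now take any sequence of such trajectories with $\eta\to0$ and $h\to\infty$. By the Arzel\`a--Ascoli argument, the rescaled trajectories converge uniformly along a subsequence to a Lipschitz pair $(Y,U)$. By (3), $U=U(0)+bt+LY$. By (1), $U\le0$. By (2), $Y_a$ is constant on intervals where $U_a<0$. The limit is thus a fluid path, which proves the remaining claim by contradiction.
\end{proof}

\section{Derivation of the stability alternative}\label{app:alt}

\subsection*{One step}
Put $\rho=2\Gamma+4$. The fluid paths on $[0,1]$ with $\rho-1\le|U(0)|\le\rho+1$ do not reach zero. By compactness they satisfy $\Psi(U(1))-\Psi(U(0))\ge2\gamma$ for some $\gamma>0$. Choose $\delta\le1$ so that $\Psi$ varies by at most $\gamma/2$ over distance $\delta$ in the ball of radius $2\rho$. Take $\epsilon$ from Proposition~\ref{prop:fluid}; it may be decreased at will.

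Call $v$ \emph{admissible} if $\max v\le\epsilon|v|/\rho$. A \emph{step} from an admissible $v$ with $|v|\ge\rho$ runs the process for the time $h=|v|/\rho$. It is \emph{good} if
\begin{equation*}
\Psi(V(h))\ge\Psi(v)+\gamma h,\qquad\sup_{t\le h}|V(t)-v|\le|v|/2,\qquad\max V(h)\le\epsilon h/2 .
\end{equation*}
In that case $V(h)$ is again admissible. By Proposition~\ref{prop:fluid} and~\eqref{eq:mom}, a step is good with probability at least $1-Ce^{-c|v|}$.

\subsection*{A run of steps}
Let $r\ge\max(\rho,\rho/\gamma)$, and let $v$ be admissible with $|v|\ge r$. An \emph{$r$-run} repeats steps until one is not good, in which case the run \emph{fails}, or until one ends in $\{|V|<r\}$. Let $v_0,v_1,\dots$ be the starting points of its steps. The numbers $\Psi(v_j)$ increase by at least one each time, and $|v_j|\ge\max(r,c|\Psi(v_j)|)$. By the strong Markov property,
\begin{equation}\label{eq:run}
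\Prob_v(\text{the $r$-run fails})\le C\,\E_v\sum_je^{-c|v_j|}\le C'e^{-c'r}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:alt}(a)]
Decrease $\epsilon$ so that $\Psi(v)\le-c|v|$ for admissible $v$. A run from $v$ that does not fail then has finitely many steps and ends in $\{|V|<r\}$. Throughout such a run $|V|\le C|v|$.

Let $T_k$ be the time of the $k$th spike, input spikes included. Almost surely $T_k/k$ is bounded above and below for large $k$, because the input rates are positive and $N(t)=O(t)$. By~\eqref{eq:max} at the times $2^j$ and the Borel--Cantelli lemma, $\max V(t)\le3\log t$ for large $t$.

Put $r_k=C_1\log k$ with $C_1$ large. For large $k$, the inequality $|V(T_k)|\ge r_k$ then implies that $V(T_k)$ is admissible. Start an $r_k$-run at every $T_k$ at which $V(T_k)$ is admissible and $|V(T_k)|\ge r_k$. By~\eqref{eq:run}, only finitely many of these runs fail. Hence $|V(T_k)|<r_k$ infinitely often. Each late excursion above the increasing threshold starts from a value of at most $r_k+\Lambda$, and stays below $C(r_k+\Lambda)$ until it ends. So $|V(t)|=O(\log t)$.
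\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:alt}(b)]
Let $E=\{V(t)/t\to0\}$. In an infinite run, $\Psi(V(t))\ge\Psi(v)+\gamma t$ at the ends of the steps, so $E$ does not occur. Start an $r$-run at a fixed time $m$. By~\eqref{eq:mom}, the probability that $|V(m)|\ge r$ while $V(m)$ is not admissible is at most $C_ve^{-\epsilon r/\rho}$. With~\eqref{eq:run} we obtain
\begin{equation*}
\Prob_v\big(E,\ |V(t)|\ge r\text{ for all }t\ge m\big)\le C_ve^{-cr}.
\end{equation*}
Let $m\to\infty$ and then $r\to\infty$. This shows that $\liminf_{t\to\infty}|V(t)|<\infty$ almost surely on $E$.

Next fix $r$ so that the bound~\eqref{eq:run} is at most $1/2$. Let $O$ be the set of $v\le0$ with $\Psi(v)>\sup_{|u|\le r}\Psi(u)$. Good steps from $O$ never end in $\{|V|<r\}$. Hence $\Prob_v(E)\le1/2$ for $v\in O$.

The set $O$ can be reached from every bounded set. Since $\Psi$ is expelling and continuous, $\Psi(u)>0$ for some $u<0$. For large $\theta$ the vector $x=L^{-1}u+\theta y$ is nonnegative, and $u=Lx+\theta Bi$. On the event
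\begin{equation*}
N(1)=\lfloor kx\rfloor,\qquad M(1)=\lfloor k\theta i\rfloor,
\end{equation*}
we have $V(1)=v+ku+O(1)$. Given a bounded set of initial states, fix $k$ so large that $V(1)\in O$ for all of them. The event involves a fixed number of spikes, at rates confined to a compact subset of $(0,\infty)$. Its probability is therefore bounded below. So $\Prob_v(E)$ is bounded away from one on every bounded set.

The right-continuous martingale $\Prob_{V(t)}(E)$ converges almost surely to $1_E$. On $E$, the process returns to some bounded set at arbitrarily large times, so the martingale cannot converge to one. Therefore $\Prob_v(E)=0$.
\end{proof}

\end{document}
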